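# The Risk of Model Averaging When Only Decomposable Graphs Are Considered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kullback-Leibler risk of the posterior mean of a $v\times v$ precision matrix when the prior is confined to decomposable graphs and the true graph need not be decomposable. We use the fractional Bayes G-prior. The true nonzero partial correlations are bounded away from zero, and their absolute row sums are at most a constant less than one. The sample size $n$ may be far smaller than $v$. Write $\ell=\log(nv)$. For every prior on decomposable graphs of degree $o(\sqrt{n/\ell^3})$, the risk is asymptotic to the expected posterior average of Akaike's expression: approximation error plus dimension over $2n$. To first order, averaging then never beats the best fixed graph in the support of the prior. A second bound allows cliques of size up to order $n/\ell$. On a lattice of dimension $d\ge3$, with a complexity prior and $\ell\lesssim n\lesssim \ell v^{1-1/d}$, it shows that the risk per variable has exact order $(\ell/n)^{1/(d-1)}$. On a random regular graph of degree at least three, no prior with cliques of size $o(\min(v,n/\ell))$ improves to first order on the best tree. Unrestricted methods have loss $O_P(\ell/n)$ per variable in both cases.

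**Keywords:** Gaussian graphical models, decomposable, non-decomposable, model averaging, Kullback-Leibler risk, lattice, Chow-Liu tree

## 1 Introduction

A Gaussian graphical model sets to zero the entries of the precision matrix $\Omega$ that correspond to the non-edges of a graph (Lauritzen 1996). For a decomposable graph, the conjugate marginal likelihood and posterior mean have closed forms. Many Bayesian procedures therefore average over decomposable graphs only (Jones et al. 2005; Carvalho and Scott 2009). The question behind this article is how accurate that average is when the true graph lies outside the class.

Fitch, Jones and Massam (2014) studied this situation for a fixed number of variables. They found that the posterior favors triangulations with the fewest added edges, and that log Bayes factors between these are stochastically bounded. In their simulations on cycles the Bayes factors remained data dependent, averaging brought little improvement, and the decomposable fit was competitive with penalized likelihood. They cautioned that lattices might behave differently. Green and Thomas (2018) read these findings, informally, as evidence that the restriction does little harm.

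Later theory has concentrated on selection. Niu, Pati and Mallick (2021) proved concentration on minimal triangulations when $v$ grows like a power of $n$ below $1/3$. Lee and Cao (2021) obtained selection consistency and contraction rates with $v\gg n$, but for a decomposable truth. Fitch and Jones (2012) examined the variance added by fitting a decomposable supergraph. None of these results gives the risk of the model average under a non-decomposable truth, or covers samples too small to support any triangulation.

Bounds for individual graphs do not answer the question, because an average of decomposable precision matrices need not be decomposable. Every $\Omega$ considered below is in fact an average of positive definite matrices whose graphs have at most one edge. If the posterior graphs omitted different true edges and added different false ones, their errors might largely disappear in the average.

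We show that this does not happen when $\Omega$ is diagonally dominant and its edges are not weak. Theorem 1 gives the risk, with its leading constant, for every prior on graphs of moderate degree. It equals the risk of a single graph drawn from the posterior of an independent data set. Theorem 2 treats the approximation error when much larger cliques are allowed. We then find the cost of the restriction for three families, each under the priors and sample sizes stated in Section 3. For long cycles the cost is a factor of $3/2$. For lattices of dimension at least three it is a slower power of $n$. For random regular graphs the loss per variable does not tend to zero.

The main tool is Gaussian integration by parts (Stein 1981). George (1986) and Leung and Barron (2006) used it to obtain unbiased risk estimates for mixtures of estimators of a normal mean. Watanabe (2009) obtained the exact leading risk of the predictive density in fixed-dimensional singular models containing the truth, and the dimension term in Theorem 1 is an analogue of his result. We also use the expansions of Gaussian models in walks (Malioutov et al. 2006) and closed walks (Johnson et al. 2009).

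Section 2 proves the two general theorems, Section 3 applies them, and Section 4 discusses their limits. The lemmas are proved in the appendix.

## 2 Asymptotic behavior of the model average

### 2.1 Preliminaries

The rows of the $n\times v$ matrix $X$ are independent $N_v(0,\Sigma)$ vectors. Let $\Omega=\Sigma^{-1}$ have graph $\mathcal G=(V,E)$, and put
$$S=X^TX/n,\qquad \Xi=S-\Sigma,\qquad \ell=\log(nv),\qquad \delta=\sqrt{\ell/n}.$$
As in Fitch et al. (2014), the loss of an estimate $K$ of $\Omega$ is
$$KL(K)=\tfrac12\{\operatorname{tr}(\Sigma K)-v-\log\det(\Sigma K)\}.$$
The problem is invariant under rescaling of the variables, so we take $\Omega_{ii}=1$. Then $R=I-\Omega$ holds the partial correlations. The following condition is in force throughout.

**Assumption A:** For fixed $\rho<1$ and $\theta>0$, we have $\sum_j|R_{ij}|\le\rho$ for every $i$, and $|R_{ij}|\ge\theta$ for every $(i,j)\in E$.

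In particular $\mathcal G$ has bounded degree. The main simulation model of Fitch et al. has $\rho=0.9$ and $\theta=0.45$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho$ and $\theta$.

Let $H$ be a decomposable graph on $V$, with its vertices numbered along a perfect sequence of cliques. The earlier neighbors of $i$ form a complete set $P_i$. Put $F_i=P_i\cup\{i\}$ and $s_i=|F_i|$. The dimension of the model is $k(H)=\sum_i s_i$, the number of vertices plus the number of edges. For a set function $g$ with $g(\emptyset)=0$, write
$${\sum}^H g(F)=\sum_i\{g(F_i)-g(P_i)\}.$$
This telescopes to the usual sum over cliques minus the sum over separators. With $[\cdot]$ denoting padding by zeros, define
$$\Omega_H={\sum}^H[\Sigma_F^{-1}],\qquad \widehat\Omega_H={\sum}^H[S_F^{-1}].$$

We use the following standard facts (Lauritzen 1996, Chapter 5). The matrix $\widehat\Omega_H$ is the maximum likelihood estimate under $H$. Its inverse $\widehat\Sigma_H$ agrees with $S$ on the diagonal and on the edges of $H$, and $\log\det\widehat\Sigma_H=\sum^H\log\det S_F$. The same relations hold between $\Sigma_H=\Omega_H^{-1}$ and $\Sigma$. The smallest loss attainable in the model $H$ is the *approximation error*
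$$b(H)=KL(\Omega_H).$$

We use the G-prior of Carvalho and Scott (2009) with $g=1/n$, and a prior $\pi$ on graphs. Evaluating the Wishart normalizing constants gives the posterior probabilities
$$p_H\propto\pi(H)\,a_H\,(\det\widehat\Omega_H)^{(n-1)/2},\qquad a_H=\prod_i\frac{n^{-s_i}\,\Gamma\{(n+s_i-1)/2\}}{\Gamma(n/2)\,\Gamma(s_i/2)}.\tag{1}$$
Write $\langle\cdot\rangle$ for the average over $H$ with these weights. The posterior mean given $H$ (Rajaratnam et al. 2008) and the model average are
$$\overline\Omega_H={\sum}^H\frac{n+|F|-1}{n}[S_F^{-1}],\qquad \widetilde\Omega=\langle\overline\Omega_H\rangle.$$
We will express the risk $\mathbb E\,KL(\widetilde\Omega)$ through
$$\bar b=\mathbb E\langle b(H)\rangle,\qquad \bar k=\mathbb E\langle k(H)\rangle.$$

The G-prior exists only when cliques have at most $n$ vertices. We always require slightly more: **every graph in the support of $\pi$ has cliques of size at most $c_0n/\ell$**, for a small constant $c_0$. Subject to the support conditions, $\pi$ is arbitrary in this section. It may depend on $n$ and even on $\Omega$, but not on the data.

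For a matrix $M$, we write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. The largest absolute entry is $\|M\|_{\max}$, and the sum of the absolute entries is $\|M\|_1$. The largest absolute row or column sum is $\|M\|_\infty$. Then $\|M\|\le\|M\|_\infty$, the trace norm is at most $\|M\|_1$, and both $\|MM'\|_1$ and $\|M'M\|_1$ are at most $\|M\|_1\|M'\|_\infty$. Assumption A gives $\|\Sigma\|_\infty\le(1-\rho)^{-1}$. For symmetric $M$ we put $\|M\|_\Sigma^2=\operatorname{tr}(M\Sigma M\Sigma)\asymp\|M\|_F^2$.

### 2.2 The error of a single graph

Split the error as $\overline\Omega_H-\Omega=B_H+N_H+J_H$, where
$$B_H=\Omega_H-\Omega,\qquad N_H=\widehat\Omega_H-\Omega_H,\qquad J_H=\overline\Omega_H-\widehat\Omega_H.$$

We begin with the bias $B_H$. Let $\mu(H)$ count the edges of $\mathcal G$ that $H$ omits. Let $\kappa_H(W)$ count the connected components of the subgraph of $H$ induced by $W$. For a walk $\gamma$ in $\mathcal G$, let $|\gamma|$ be its length, $V(\gamma)$ its vertex set, and $R(\gamma)$ the product of the $R_{ij}$ over its steps.

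**Lemma 1:** For every decomposable $H$, the eigenvalues of $\Omega_H$ lie in $[c,C]$, and
$$\|B_H\|_\infty\le C,\qquad b(H)\asymp\|B_H\|_F^2\asymp\|B_H\|_1\asymp\mu(H).$$
Moreover, summing over closed walks of positive length with a marked starting point,
$$b(H)=\sum_\gamma\nu(\gamma)\{\kappa_H(V(\gamma))-1\},\qquad \nu(\gamma)=\frac{R(\gamma)}{2|\gamma|}.\tag{2}$$

The other two terms are controlled on the event
$$\mathcal E=\{\|\Xi_F\|\le C\delta\sqrt{|F|}\text{ for every }F\subset V\text{ with }|F|\le2n/\ell\}.$$
On this event $\|\Xi\|_{\max}\le C\delta$. The appendix shows that, for a suitable $C$, the complement of $\mathcal E$ contributes $O((nv)^{-2})$ to every expectation below. The error terms of Theorems 1 and 2 absorb this amount, so we leave it out of the displays. Put
$$q(H)=\delta^2k(H),\qquad \bar q=\delta^2\bar k,\qquad \tau_H={\sum}^H(|F|+1)\operatorname{tr}(S_F^{-1}\Sigma_F).$$

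**Lemma 2:** On $\mathcal E$, the following hold for every decomposable $H$ with cliques of size at most $c_0n/\ell$. The argument $H$ is suppressed in $b$, $k$ and $q$.

(a) For every matrix $M$,
$$|\operatorname{tr}(MN_H)|+|\operatorname{tr}(MJ_H)|\le C(\|M\|_F\sqrt q+\|M\|q),\qquad |\operatorname{tr}(M\Xi N_H)|\le C\|M\|_\infty\,q.$$

(b) We have $KL(\overline\Omega_H)\le b+Cq$, and
$$\log\det\widehat\Omega_H=\log\det\Omega-\operatorname{tr}(\Omega\Xi)-2b+O(\delta b+q).$$

(c) Suppose $H$ has degrees at most $D$, where $D\ge1$ and $\eta=D\delta$ is at most a small constant $c_1$. Then
$$\|N_H\|_{\max}\le C\delta,\quad\|N_H\|_\infty\le C\eta,\quad\|N_H\|_1\le C\delta k,\quad\|N_H\|_F^2\le Cq,$$
$$\|J_H\|\le C\eta,\qquad\|J_H\|_F^2\le C\eta^2q,\qquad\tau_H=2k\{1+O(\eta)\}.$$

### 2.3 Data dependence of the weights

The data dependence noticed by Fitch et al. has a definite direction. If $H$ contains $\mathcal G$, then $\operatorname{tr}(\Omega\widehat\Sigma_H)=\operatorname{tr}(\Omega S)$. Up to a term free of $H$, the quantity $\frac12\log\det\widehat\Omega_H$ is therefore the divergence
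$$\tfrac12\{\operatorname{tr}(\Omega\widehat\Sigma_H)-v-\log\det(\Omega\widehat\Sigma_H)\}$$
of the fitted distribution from the true one. By (1), among triangulations with the same $\pi(H)a_H$, the most probable has the largest such error. This preference works against the variance reduction from averaging. The next lemma measures it exactly.

Let $H$ and $H'$ be independent draws from the posterior, and let $\langle\cdot\rangle$ average over both.

**Lemma 3:** For every prior,
$$\frac{n-1}{n}\,\mathbb E\langle\operatorname{tr}\{B_HS(\widehat\Omega_H-\widehat\Omega_{H'})\Sigma\}\rangle=-\mathbb E\langle\operatorname{tr}(B_H\Xi)\rangle,\tag{3}$$
$$\frac{n-1}{n}\,\mathbb E\langle\operatorname{tr}\{N_HS(\widehat\Omega_H-\widehat\Omega_{H'})\Sigma\}\rangle=-\mathbb E\langle\operatorname{tr}(N_H\Xi)\rangle-\frac{\mathbb E\langle\tau_H\rangle}{n}.\tag{4}$$

Identity (3) limits how much the bias can vary across the posterior. To see this, define
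$$U=B_H-B_{H'},\qquad\mathcal V=\mathbb E\langle\|U\|_\Sigma^2\rangle,\qquad\Omega^\circ=\langle\Omega_H\rangle,\qquad\Sigma^\circ=(\Omega^\circ)^{-1}.$$
By the symmetry between $H$ and $H'$, we may replace $B_H$ by $U/2$ on the left of (3). On $\mathcal E$, Lemma 1 gives
$$|\operatorname{tr}(B_H\Xi)|\le C\delta b(H),\qquad|\operatorname{tr}(U\Xi U\Sigma)|\le\|\Xi\|_{\max}\|U\Sigma U\|_1\le C\delta\{b(H)+b(H')\}.$$
Since $\widehat\Omega_H-\widehat\Omega_{H'}=U+N_H-N_{H'}$, it follows that
$$\mathcal V=-\mathbb E\langle\operatorname{tr}\{US(N_H-N_{H'})\Sigma\}\rangle+O(\delta\bar b).\tag{5}$$

The loss is convex, and its Hessian is bounded on matrices with eigenvalues in $[c,C]$. Expanding each $KL(\Omega_H)$ about $\Omega^\circ$ therefore gives
$$0\le\bar b-\mathbb E\,KL(\Omega^\circ)\le C\mathcal V.\tag{6}$$
The gradient of the loss at $\Omega^\circ$ is half of
$$\Sigma-\Sigma^\circ=\Sigma\langle B_H\rangle\Sigma^\circ.\tag{7}$$
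By Lemma 1 this matrix has bounded spectral norm. Its trace norm and its squared Frobenius norm are both at most $C\langle b\rangle$.

### 2.4 The risk

**Theorem 1:** Let Assumption A hold. Let $\pi$ be any prior on decomposable graphs with degrees at most $D$, where $D\ge1$ and $D\delta\le c_1$. Then
$$\left|\mathbb E\,KL(\widetilde\Omega)-\bar b-\frac{\bar k}{2n}\right|\le CD\delta\left(\bar b+\frac{\ell\bar k}{n}\right).$$
In particular, if $D^2\ell^3/n\to0$ then, uniformly over such priors and over $\Omega$,
$$\mathbb E\,KL(\widetilde\Omega)=\{1+o(1)\}\sum_H\mathbb E(p_H)\left\{b(H)+\frac{k(H)}{2n}\right\}.\tag{8}$$

**Proof:** Put $\eta=D\delta$, and write $\approx$ for equality up to $O(\eta(\bar b+\bar q))$. On $\mathcal E$, for any two graphs $H_1,H_2$ in the support, Lemmas 1 and 2(c) give
$$|\operatorname{tr}(B_{H_1}SN_{H_2}\Sigma)|\le\|\Sigma B_{H_1}\Sigma\|_1\|N_{H_2}\|_{\max}+\|\Xi\|_{\max}\|N_{H_2}\Sigma B_{H_1}\|_1\le C\delta\,b(H_1),\tag{9}$$
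$$|\operatorname{tr}(N_{H_1}\Xi N_{H_2}\Sigma)|\le\|\Xi\|_{\max}\|N_{H_2}\Sigma N_{H_1}\|_1\le C\eta\,q(H_1).\tag{10}$$
By transposition, (9) also bounds $\operatorname{tr}(N_{H_2}SB_{H_1}\Sigma)$.

*The bias.* Equations (5) and (9) give $\mathcal V\approx0$. Hence, by (6),
$$\mathbb E\,KL(\Omega^\circ)\approx\bar b.\tag{11}$$

*The noise.* By (9), (10) and $1/n\le\eta$, the left side of (4) is
$$\approx\mathbb E\langle\|N_H\|_\Sigma^2\rangle-\mathbb E\|\langle N_H\rangle\|_\Sigma^2.$$
For the right side, note that $\Xi$ agrees with $\widehat\Sigma_H-\Sigma_H=-\widehat\Sigma_HN_H\Sigma_H$ wherever $N_H$ is nonzero. Thus
$$-\operatorname{tr}(N_H\Xi)=\operatorname{tr}(N_H\widehat\Sigma_HN_H\Sigma_H).$$
On $\mathcal E$ we have $\|\widehat\Sigma_H-\Sigma_H\|\le C\eta$, so replacing $\widehat\Sigma_H$ by $\Sigma_H$ changes this trace by $O(\eta q)$. The matrix $\Sigma-\Sigma_H=\Sigma B_H\Sigma_H$ has trace norm $O(b)$, so replacing both factors $\Sigma_H$ by $\Sigma$ changes it by a further $O(\eta^2b)$. With the estimate of $\tau_H$, the right side of (4) is
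$$\approx\mathbb E\langle\|N_H\|_\Sigma^2\rangle-2\bar k/n.$$
The term $\mathbb E\langle\|N_H\|_\Sigma^2\rangle$, which carries the effect of selection, appears on both sides. Cancelling it leaves
$$\mathbb E\|\langle N_H\rangle\|_\Sigma^2\approx2\bar k/n.\tag{12}$$

*The loss.* Write $\widetilde\Omega=\Omega^\circ+Y$ with $Y=\langle N_H+J_H\rangle$. On $\mathcal E$, Lemma 2(c) gives
$$\|Y\|\le C\eta,\qquad\|Y\|_F^2\le C\langle q\rangle,\qquad\|Y\|_\Sigma^2=\|\langle N_H\rangle\|_\Sigma^2+O(\eta\langle q\rangle).$$
Taylor expansion of the log determinant yields
$$KL(\widetilde\Omega)=KL(\Omega^\circ)+\tfrac12\operatorname{tr}\{(\Sigma-\Sigma^\circ)Y\}+\tfrac14\operatorname{tr}(Y\Sigma^\circ Y\Sigma^\circ)+O(\eta\langle q\rangle).$$
By the trace norm bound for (7), the linear term is $O(\eta\langle b\rangle)$. By the same bound, the quadratic term is $\frac14\|Y\|_\Sigma^2+O(\eta^2\langle b\rangle)$. Taking expectations and applying (11) and (12) proves the inequality. Its relative error is $O(D\delta\ell)$, which gives (8). □

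A prior concentrated on one graph shows that $b(H)+k(H)/(2n)$ is the asymptotic risk of $\overline\Omega_H$ for a fixed $H$. This is Akaike's (1973) expression. Equation (8) therefore says that the model average performs like one graph drawn from the posterior of an independent data set and then fitted to $X$. In particular,
$$\mathbb E\,KL(\widetilde\Omega)\ge\{1-o(1)\}\min_{H:\,\pi(H)>0}\mathbb E\,KL(\overline\Omega_H).$$

The next theorem has no condition on degrees. It determines the risk whenever $\delta\to0$ and the approximation error dominates $\ell\bar k/n$.

**Theorem 2:** Let Assumption A hold. For every prior on decomposable graphs with cliques of size at most $c_0n/\ell$,
$$(1-C\delta)\,\bar b-C\sqrt{\bar b\,\bar q}\;\le\;\mathbb E\,KL(\widetilde\Omega)\;\le\;\bar b+C\bar q,\qquad\text{where }\bar q=\ell\bar k/n.$$

**Proof:** The upper bound follows from convexity and Lemma 2(b).

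For the lower bound, apply Lemma 2(a) with $M=\Sigma U\Sigma$ and with $M=\Sigma U$. Since $\|U\|_\infty\le C$, on $\mathcal E$ we obtain
$$|\operatorname{tr}(USN_H\Sigma)|\le C\{\|U\|_F\sqrt{q(H)}+q(H)\},$$
and likewise for $H'$. By (5) and the Cauchy-Schwarz inequality, $\mathcal V\le C(\sqrt{\mathcal V\bar q}+\bar q+\delta\bar b)$. Hence $\mathcal V\le C(\bar q+\delta\bar b)$.

Convexity also gives
$$KL(\widetilde\Omega)\ge KL(\Omega^\circ)+\tfrac12\operatorname{tr}\{(\Sigma-\Sigma^\circ)\langle N_H+J_H\rangle\}.$$
By Lemma 2(a) and (7), the last term has expectation $O(\sqrt{\bar b\bar q}+\bar q)$. Together with (6), this proves the lower bound with an extra term $-C\bar q$. If $\bar q\le\bar b$, that term can be absorbed. Otherwise the claimed bound is nonpositive once $C\ge1$. □

## 3 Three families of true graphs

### 3.1 Complexity priors

To obtain upper as well as lower bounds, we need a prior for which $\bar b$ and $\bar k$ can be located. The *complexity prior* with exponent $\lambda$ on a class $\mathcal H$ is
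$$\pi(H)\propto(nv)^{-\lambda k(H)},\qquad H\in\mathcal H.$$
It is an independent-edge prior conditioned on $\mathcal H$, as in Jones et al. (2005) and Niu et al. (2021). Define
$$t=\lambda\ell/n,\qquad\psi(H)=b(H)+t\,k(H),\qquad\psi^*=\min_{\mathcal H}\psi.$$

**Lemma 4:** Let $\mathcal H$ consist of decomposable graphs with cliques of size at most $c_0n/\ell$. There is a constant $C_1$ such that, if $t\le1$ and $\zeta=C_1(\delta+1/\lambda)\le1/5$, then
$$\mathbb E\langle\psi(H)\,\mathbf 1\{\psi(H)>(1+5\zeta)\psi^*\}\rangle\le C(nv)^{-2}.$$

### 3.2 Large samples and cycles

Let $k^*$ be the smallest dimension of a decomposable graph containing $\mathcal G$.

**Corollary 1:** Under the conditions of (8), if $n\ge Ck^*$ then every prior satisfies
$$\mathbb E\,KL(\widetilde\Omega)\ge\{1-o(1)\}\,k^*/(2n).$$
Suppose also that some triangulation of dimension $k^*$ has degrees at most $D$. If $\lambda\to\infty$ and $tk^*\to0$, the complexity prior on all decomposable graphs with degrees at most $D$ has risk $\{1+o(1)\}k^*/(2n)$.

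**Proof:** A graph either contains $\mathcal G$ and has $k(H)\ge k^*$, or omits an edge and has $b(H)\ge c\ge k^*/(2n)$. The first claim now follows from (8).

For the second, $\psi^*\le tk^*\to0$. Eventually every graph with $\psi(H)\le(1+5\zeta)\psi^*$ therefore has $b(H)=0$ and $k(H)\le(1+5\zeta)k^*$. Since $\zeta\to0$, Lemma 4 and (8) complete the proof. □

The $v$-cycle has $2v$ parameters and $k^*=3v-3$. Its zigzag triangulation has degrees at most four. The risk in Corollary 1 is thus $(3v-3)/(2n)$, which for long cycles is $3/2$ times Akaike's value for the true model. A loss of only a constant factor is consistent with the favorable simulations of Fitch et al.

### 3.3 Lattices

Let $\mathcal G$ be the nearest-neighbor lattice on $\{1,\dots,m\}^d$, with $v=m^d$ and $d\ge3$. Constants in this subsection may depend on $d$. The following trade-off rests on classical separator and nested dissection arguments (George 1973; Lipton et al. 1979).

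**Lemma 5:** Let $m^{-(d-1)}\le t\le1$. Every decomposable $H$ satisfies
$$b(H)+t\,k(H)\ge c\,v\,t^{1/(d-1)}.$$
Some decomposable $H$ with cliques of size at most $C/t$ satisfies the reverse inequality, with $C$ in place of $c$. If $H$ has cliques of size at most $w\le c\,m^{d-1}$, then $b(H)\ge c\,v\,w^{-1/(d-1)}$.

**Theorem 3:** Let Assumption A hold on the lattice of dimension $d\ge3$. Use the complexity prior on all decomposable graphs with cliques of size at most $c_0n/\ell$. There are constants $\lambda_0$ and $c_2$ such that, whenever $\lambda\ge\lambda_0$ and $\lambda\ell\le n\le c_2\lambda\ell\,v^{1-1/d}$,
$$\mathbb E\,KL(\widetilde\Omega)\asymp v\left(\frac{\lambda\ell}{n}\right)^{1/(d-1)}.$$

**Proof:** Put $u=vt^{1/(d-1)}$, and note that $\delta^2\le1/\lambda$. For large $\lambda_0$, Lemma 4 applies and the graph constructed in Lemma 5 belongs to the support. Hence $\bar b+t\bar k\le C_2u$, with $C_2$ independent of $\lambda$. In particular $\bar q\le C_2u/\lambda$, and Theorem 2 gives the upper bound.

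Next apply Lemma 5 with $c_2t$ in place of $t$, which the range of $n$ permits. Averaging over $H$ gives
$$\bar b\ge c\,c_2^{1/(d-1)}u-c_2t\bar k\ge\{c\,c_2^{1/(d-1)}-C_2c_2\}\,u.$$
Because $d\ge3$, the coefficient is positive for a small fixed $c_2$. Thus $\bar b\ge cu$ and $\bar q/\bar b\le C/\lambda$. For large $\lambda_0$, the lower bound in Theorem 2 is at least $\bar b/2$. □

Selecting a single graph by some other rule does not improve the exponent. If $n\le cv^{1-1/d}$, the last part of Lemma 5 shows that any estimate with a decomposable graph and cliques of size at most $n$ has loss at least $cv\,n^{-1/(d-1)}$.

### 3.4 Random regular graphs

Call a sequence of graphs with $v\to\infty$ *tree-like* if it has two properties.

1. For each $r$, the number of cycles of length at most $r$ is $o(v)$.
2. For each $\epsilon>0$ there is an $\alpha>0$ such that, for large $v$, every vertex set $W$ with $|W|\le\alpha v$ spans at most $(1+\epsilon)|W|$ edges.

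Uniform random $\Delta$-regular graphs with fixed $\Delta\ge3$ have these properties with probability tending to one (Bollobás 1980; Hoory et al. 2006, Section 4.6). For them the next theorem holds in probability over the graph.

Let $b_{\rm tree}$ be the smallest value of $b$ over forests. It is the error of the Chow and Liu (1968) tree computed from $\Sigma$. Random regular graphs are known to have treewidth of order $v$. The theorem identifies the exact leading error below that width.

**Theorem 4:** Let Assumption A hold on a tree-like sequence, and let $w=o(v)$.

(a) Uniformly over decomposable $H$ with cliques of size at most $w$, we have $b(H)\ge b_{\rm tree}-o(v)$.

(b) If also $w\ell/n\to0$, then every prior on such graphs satisfies
$$\mathbb E\,KL(\widetilde\Omega)\ge b_{\rm tree}-o(v).$$
If in addition $w\ge2$, $\lambda\to\infty$ and $t\to0$, the complexity prior on all such graphs has risk $b_{\rm tree}+o(v)$.

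A forest omits at least $|E|-v$ true edges, so in the regular case $b_{\rm tree}\ge c(\Delta/2-1)v$.

**Proof:** Part (b) follows from (a), Theorem 2 and Lemma 4. Indeed $\bar b\le Cv$ and $\bar q\le vw\ell/n=o(v)$, while $\psi^*\le b_{\rm tree}+2tv$.

For (a), let $g(H)$ be the reduction in $b$ from the empty graph to $H$. By (2),
$$g(H)=\sum_\gamma\nu(\gamma)\{|V(\gamma)|-\kappa_H(V(\gamma))\}.$$
The closed walks of length $j$ that visit a given vertex have total $|\nu|$ at most $\rho^j$. Hence, for every vertex $x$,
$$\sum_{\gamma\ni x}|\gamma|\,|\nu(\gamma)|\le C,\qquad\sum_{\gamma\ni x,\ |\gamma|>r}|\nu(\gamma)|\le C\rho^r.\tag{13}$$

*A comparison forest.* Fix $r$ and $\epsilon$. A closed walk whose edges form a tree crosses each edge an even number of times, so it has $\nu(\gamma)>0$. Let $I_e$ be the sum of $\nu(\gamma)$ over such walks that use the edge $e$ and have length at most $r$. Let $T$ be a spanning forest of $\mathcal G$ with the largest total weight $I^*=\sum_{e\in T}I_e$.

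Suppose $|\gamma|\le r$ and $\gamma$ meets no cycle of length at most $r$. Then $V(\gamma)$ induces a tree in $\mathcal G$, and $|V(\gamma)|-\kappa_T(V(\gamma))$ counts the edges of $T$ that $\gamma$ uses. Property 1 and (13) give
$$g(T)\ge I^*-C\rho^rv-o(v).\tag{14}$$

*Cutting $H$ into small pieces.* Let $\Delta_r$ bound the size of a ball of radius $r$ in $\mathcal G$, and take $\alpha$ from property 2. Every decomposable graph has a clique whose removal leaves no component with more than half the vertices (Gilbert et al. 1984). A bounded number of such removals leaves components of size at most $\alpha v/\Delta_r$. We also remove every vertex within $\mathcal G$-distance $1/\epsilon$ of a cycle of $\mathcal G$ of length at most $1/\epsilon$. In all, $o(v)$ vertices are removed.

Let $A$ range over the remaining components of $H$. By (13),
$$g(H)=\sum_A\sum_\gamma\nu(\gamma)y_A(\gamma)+o(v),\qquad y_A(\gamma)=|V(\gamma)\cap A|-\kappa_H(V(\gamma)\cap A).$$

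Fix $A$, and let $W$ be its $r$-neighborhood in $\mathcal G$, so that $|W|\le\Delta_r|A|\le\alpha v$. Every component of the subgraph of $\mathcal G$ induced by $W$ meets $A$. A component with fewer than $1/\epsilon$ vertices is therefore a tree. By property 2, one with $j\ge1/\epsilon$ vertices becomes a tree after at most $\epsilon j+1\le2\epsilon j$ edges are deleted. Call the resulting forest $\Phi$.

By (13), walks that are longer than $r$ or use a deleted edge contribute at most $C(\rho^r+\epsilon\Delta_r)|A|$ to the sum for $A$. Every other walk meeting $A$ lies in $\Phi$ and has positive weight.

*Bounding the remaining walks.* Go through the edges of $\Phi$ in decreasing order of $I_e$. Keep an edge unless, together with those already kept, it would connect two vertices of $A$. Let $T_A$ be the set of rejected edges. A walk in $\Phi$ that visits $j\ge1$ vertices of $A$ uses at least $j-1\ge y_A(\gamma)$ distinct edges of $T_A$. The remaining walks thus contribute at most $\sum_{e\in T_A}I_e$.

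For $z\ge0$, let $\Phi_z$ and $\mathcal G_z$ retain only the edges with $I_e>z$. A component of $\Phi_z$ containing $j$ vertices of $A$ contains exactly $(j-1)_+$ rejected edges. Each component of $\Phi_z$ lies in a component $Q$ of $\mathcal G_z$. Since the sets $A$ are disjoint,
$$\sum_A\#\{e\in T_A:I_e>z\}\le\sum_Q\sum_A(|A\cap Q|-1)_+\le\sum_Q(|Q|-1)=\#\{e\in T:I_e>z\}.$$
The last equality holds because $T$ has maximum weight. Integrating over $z$ gives $\sum_A\sum_{e\in T_A}I_e\le I^*$. With (14), we conclude that
$$g(H)\le g(T)+C(\rho^r+\epsilon\Delta_r)v+o(v).$$
Let $v\to\infty$, then $\epsilon\to0$, then $r\to\infty$. Since $b(T)\ge b_{\rm tree}$, this proves (a). □

### 3.5 Comparison with unrestricted methods

Under Assumption A, the rows of $\Omega$ have bounded support and bounded absolute sums. When $v\to\infty$ and $\ell/n\to0$, the constrained $\ell_1$ estimator of Cai et al. (2011) then has spectral error $O_P(\delta)$. Its loss per variable is therefore $O_P(\ell/n)$.

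On the three-dimensional lattice, Theorem 3 with fixed $\lambda$ gives risk of order $\sqrt{\ell/n}$ per variable. On random regular graphs, Theorem 4 gives risk per variable bounded away from zero. In both cases the slow rate comes from the procedure, since the estimation problem itself admits a much faster one.

## 4 Discussion

The data dependent Bayes factors found by Fitch et al. (2014) set a precise limit on what averaging can do. The weights favor graphs that fit the noise, and averaging removes exactly the extra loss that this creates, to first order. The variance of the added edges and the bias from the omitted ones both remain. Theorem 1 compares the average with fixed graphs. The top graph is chosen from the data and need not share this cancellation.

The cost of the restriction depends strongly on the true graph. Long cycles are a mild case, because one added edge per vertex is enough to triangulate them. Good performance on cycles says little about three-dimensional spatial fields or sparse random networks.

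Several cases remain open. We do not treat edges near the detection threshold, where averaging acts as shrinkage, or precision matrices that are not diagonally dominant. We do not know how far the degree condition in Theorem 1 can be relaxed. Theorem 3 concerns complexity priors and does not give the rate for the planar lattice. The multiplicity correction prior used by Fitch et al. is covered by Theorems 1 and 2, and by the lower bound in Theorem 4, after truncation to the stated degrees or clique sizes.

Our results also concern exact posterior weights. They do not apply to a data dependent list of top graphs, or to a tempered likelihood. The cancellation leading to (12) uses the fact that the factor $(n-1)/n$ in (4) is essentially one, so other weighting schemes may gain more from the same closed-form fits.

## Appendix

**Proof of Lemma 1:** All walk series converge absolutely, since $\|R\|_\infty\le\rho$. The Schur complement formula gives
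$$\Sigma_F^{-1}=I-R_F-R_{FF^c}(I-R_{F^c})^{-1}R_{F^cF}.\tag{15}$$
Thus $\|\Sigma_F^{-1}\|_\infty\le C$. Also, for $x,y\in F$, the $(x,y)$ entry of $I-\Sigma_F^{-1}$ is the sum of $R(\gamma)$ over walks of positive length from $x$ to $y$ whose interior avoids $F$.

For every $W\subset V$,
$${\sum}^H\mathbf 1\{F\cap W\ne\emptyset\}=\#\{i\in W:P_i\cap W=\emptyset\}=\kappa_H(W).\tag{16}$$
Indeed, the first vertex of each component has no earlier neighbor in $W$. If a component had two such vertices, the last-numbered vertex on a shortest path between them would be interior to the path. It would then have two nonadjacent earlier neighbors, which is impossible.

Let $\gamma$ run from $x$ to $y$ with interior vertex set $W$, and let $\mu(\gamma)$ count its steps along omitted edges. By (15), (16) and inclusion-exclusion, the coefficient of $R(\gamma)$ in $(I-\Omega_H)_{xy}$ is
$$\kappa_H(W\cup\{x\})+\kappa_H(W\cup\{y\})-\kappa_H(W\cup\{x,y\})-\kappa_H(W).$$
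For a walk of length one this equals $1-\mu(\gamma)$. For a longer walk, each of the four sets is the vertex set of a subwalk, so each count lies between $1$ and $1+\mu(\gamma)$. Therefore
$$|(B_H)_{xy}|\le2\sum_{\gamma:x\to y}\mu(\gamma)|R(\gamma)|.$$
Using $\mu(\gamma)\le|\gamma|$ gives $\|B_H\|_\infty\le C$. Splitting each walk at an omitted step gives $\|B_H\|_1\le4\mu(H)(1-\rho)^{-2}$. Since $B_H=R$ on omitted edges,
$$2\theta^2\mu(H)\le\|B_H\|_F^2\le C\|B_H\|_1\le C\mu(H).$$

Next let $\beta_{ij}$, for $j\in P_i$, and $\sigma_i^2$ be the coefficients and residual variance in the population regression of variable $i$ on $P_i$. Then $1\le\sigma_i^2\le C$, and
$$\Omega_H=\Lambda\Lambda^T,\qquad\Lambda=(I-\beta)^T\operatorname{diag}(\sigma_i^{-1}).$$
The coefficients form row $i$ of $(I-R_{P_i^c})^{-1}R_{P_i^cP_i}$. So $\beta_{ij}$ is the sum of $R(\gamma)$ over walks from $i$ that stop at their first visit to $P_i$, and do so at $j$.

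The entries of $(I-\beta)^{-1}$ are sums over concatenations of such walks. A walk arises from at most one concatenation, because its cut points are successive first visits. Both $\beta$ and $(I-\beta)^{-1}$ are therefore dominated entrywise by $(I-|R|)^{-1}$, and
$$\|\Lambda\|_\infty+\|\Lambda^{-1}\|_\infty\le C.\tag{17}$$
This bounds the eigenvalues of $\Omega_H$. A second-order expansion of the loss at $\Omega$ then gives $b(H)\asymp\|B_H\|_F^2$.

Finally, $\log\det\Sigma_F=\log\det\Omega_{F^c}-\log\det\Omega$. By the power series for the log determinant, this is the sum of $2\nu(\gamma)$ over closed walks meeting $F$. Since $2b(H)=\sum^H\log\det\Sigma_F-\log\det\Sigma$, equation (16) gives (2). □

**The complement of $\mathcal E$:** For a fixed $F$ and $z>0$,
$$\|\Xi_F\|\le C\{\sqrt{(|F|+z)/n}+(|F|+z)/n\}$$
with probability at least $1-2e^{-z}$ (Vershynin 2018, Section 4.7). Take $z$ to be a large multiple of $|F|\ell$ and sum over $F$. By the choice of the constant in $\mathcal E$, we can make $\mathbb P(\mathcal E^c)$ smaller than any prescribed power of $1/(nv)$.

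Let $\Theta=1+\operatorname{tr}S+\max_F\operatorname{tr}S_F^{-1}$, with the maximum over $|F|\le c_0n/\ell$. Every quantity whose expectation is taken in Section 2 is bounded by a constant times a fixed power of $nv\Theta$. For the loss, this follows from convexity and
$$-\log\det\overline\Omega_H\le-\log\det\widehat\Omega_H\le\sum_i\log S_{ii},$$
where the first inequality holds because $J_H$ in (18) below is positive semidefinite.

Each $(S_F^{-1})_{ii}$ is distributed as $(\Sigma_F^{-1})_{ii}\,n/\chi^2_{n-|F|+1}$, which has bounded $L^r$ norm for $r=\lfloor n/8\rfloor$. There are at most $e^n$ pairs $(F,i)$, so their maximum also has bounded $L^r$ norm. The clique condition forces $n\ge1/c_0$. For small $c_0$, the required moments of $\Theta$ are therefore polynomial in $nv$. The Cauchy-Schwarz inequality now bounds each contribution from $\mathcal E^c$ by $C(nv)^{-2}$. □

**Proof of Lemma 2:** Column $i$ of $\Lambda$ is
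$$\Lambda_i=[\Sigma_{F_i}^{-1}]e_i\big/\sqrt{(\Sigma_{F_i}^{-1})_{ii}}.$$
Define $\widehat\Lambda$ from $S$ in the same way, and put $Z=\widehat\Lambda-\Lambda$. For small $c_0$, every $S_{F_i}$ has eigenvalues in $[c,C]$ on $\mathcal E$. The column $Z_i$ is supported on $F_i$ and has Euclidean norm $|Z_i|\le C\delta\sqrt{s_i}$. Hence $|Z_i|_1\le C\delta s_i$ and $\|Z\|_F^2\le Cq$. Since $[S_{F_i}^{-1}]-[S_{P_i}^{-1}]=\widehat\Lambda_i\widehat\Lambda_i^T$,
$$N_H=\Lambda Z^T+Z\Lambda^T+ZZ^T,\qquad J_H=\frac1n\sum_i\{(s_i-1)\widehat\Lambda_i\widehat\Lambda_i^T+[S_{P_i}^{-1}]\}.\tag{18}$$
In particular $J_H$ is positive semidefinite, with trace at most $Ck/n$.

(a) The first inequality follows from (17) and (18). For the second, take $\|M\|_\infty\le1$ and expand $N_H$ by columns. Each term containing both $\Lambda_i$ and $Z_i$ contributes at most $\|\Xi\|_{\max}|\Lambda_i|_1|Z_i|_1\le C\delta^2s_i$.

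The remaining term is $x^T\Xi Z_i$ with $x=M^TZ_i$. Sort the entries of $x$ by magnitude and split them into blocks of size $s_i$. The Euclidean norms of the blocks sum to at most $|x|+|x|_1/\sqrt{s_i}\le2|Z_i|$. Applying $\mathcal E$ to each block together with $F_i$ gives
$$|x^T\Xi Z_i|\le C\delta\sqrt{s_i}\,|Z_i|^2\le C\delta^2s_i.$$
Summing over $i$ proves (a).

(b) On vectors supported on $F_i$, the function $x^T\Sigma x-2\log x_i$ is minimized at $\Lambda_i$, and $x^TSx-2\log x_i$ is minimized at $\widehat\Lambda_i$. Both have bounded Hessians between these two points. Summing over $i$ gives $KL(\widehat\Omega_H)\le b+Cq$ and
$$\operatorname{tr}(S\Omega_H)-\log\det\Omega_H=v-\log\det\widehat\Omega_H+O(q).$$
Adding $J_H$ raises the loss by at most $\frac12\operatorname{tr}(\Sigma J_H)\le Cq$, which proves the first claim. For the second, substitute $\operatorname{tr}(S\Omega_H)=v+\operatorname{tr}(\Omega\Xi)+O(\delta b)$ and $\log\det\Omega_H=\log\det\Omega-2b$.

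(c) For $F=F_i$ we have $\|\Xi_F\|_\infty\le C\eta$. By (15) and a Neumann series, $\|S_F^{-1}\|_\infty\le C$. The identity $S_F^{-1}-\Sigma_F^{-1}=-S_F^{-1}\Xi_F\Sigma_F^{-1}$ then gives $\|Z\|_{\max}\le C\delta$, and so $\|Z\|_\infty\le C\eta$. By (17) and (18), $\|N_H\|_{\max}\le C\delta$. The other bounds on $N_H$ follow because it is supported on the diagonal and the edges of $H$.

Each vertex lies in at most $D$ of the sets $P_i$, and $\|\widehat\Omega_H\|\le C$. Thus (18) gives $\|J_H\|\le CD/n$, and $\|J_H\|_F^2\le\|J_H\|\operatorname{tr}J_H\le C\eta^2q$. Lastly,
$$\tau_H=\sum_i\{(s_i+1)\widehat\Lambda_i^T\Sigma\widehat\Lambda_i+\operatorname{tr}(S_{P_i}^{-1}\Sigma_{P_i})\}=\sum_i2s_i\{1+O(\eta)\}.\qquad\square$$

**Proof of Lemma 3:** For an $n\times v$ matrix field $\Psi(X)$, Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(\Omega X^T\Psi)=\mathbb E\operatorname{div}\Psi.$$
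We apply this to $\Psi=p_HXM\Sigma$, with $M=B_H$ or $M=N_H$. These fields are smooth except where the columns of $X$ in some clique are linearly dependent. That set has codimension at least two, so almost every coordinate line avoids it. The fields and their derivatives are integrable by the moment bounds on $\Theta$.

The left side is $n\,\mathbb E\{p_H\operatorname{tr}(MS)\}$. Since $\nabla_X\log\det S_F=2X[S_F^{-1}]/n$, equation (1) gives
$$\nabla_Xp_H=-\frac{n-1}{n}\,p_HX(\widehat\Omega_H-\langle\widehat\Omega_{H'}\rangle).$$
Differentiating $p_H$ therefore contributes
$$-(n-1)\,p_H\operatorname{tr}\{MS(\widehat\Omega_H-\langle\widehat\Omega_{H'}\rangle)\Sigma\}$$
to the divergence. For a constant $M$ we have $\operatorname{div}(XM\Sigma)=n\operatorname{tr}(M\Sigma)$. Taking $M=B_H$ and summing over $H$ proves (3).

Differentiation of the inverse gives
$$\operatorname{div}(X[S_F^{-1}]\Sigma)=(n-|F|-1)\operatorname{tr}(S_F^{-1}\Sigma_F).$$
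Hence $\operatorname{div}(XN_H\Sigma)=n\operatorname{tr}(N_H\Sigma)-\tau_H$, which proves (4). □

**Proof of Lemma 4:** In (1), $|\log a_H|\le Ck(H)\log n$. By Lemma 2(b), on $\mathcal E$,
$$\log p_H=\text{const}-n\psi(H)+O\{n\delta b(H)+\ell k(H)\},$$
where the first term does not depend on $H$. For a suitable $C_1\ge10$, the remainder is at most $\zeta n\psi(H)$ in absolute value. If $\psi(H)>(1+5\zeta)\psi^*$, comparison with a minimizer gives $p_H\le e^{-\zeta n\psi(H)}$. Since $\zeta n\ge2$ and $\zeta n\psi(H)\ge10\ell k(H)$,
$$\psi(H)p_H\le e^{-\zeta n\psi(H)/2}\le(nv)^{-5k(H)}.$$
At most $v^{2j}$ graphs have $k(H)=j$, so these terms sum to at most $(nv)^{-2}$. On $\mathcal E^c$ we use $\psi\le Cv^2$. □

**Proof of Lemma 5:** Consider a lattice cube $Q$ of side $L\le m$. The subgraph of $H$ induced by $Q$ has a clique $K$ whose removal leaves components of size at most $|Q|/2$. Either $|K|\ge|Q|/4$, or some union $A$ of these components has $|Q|/4\le|A|\le|Q|/2$.

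In the latter case, join each vertex of $A$ to each vertex of $Q\setminus A$ by the lattice path that corrects the coordinates in order. No edge lies on more than $L^{d+1}$ of these paths. At least $L^{d-1}/8$ lattice edges of $Q$ therefore leave $A$, and each is omitted or meets $K$. In all cases, $Q$ contains at least $L^{d-1}/16$ omitted edges or a complete set of size at least $L^{d-1}/(32d)$.

The lattice contains at least $v/(2L)^d$ disjoint cubes of side $L$. Take $L=\lceil t^{-1/(d-1)}\rceil$. Each cube then contributes at least $cL^{d-1}$ to $\mu(H)+tk(H)$, and Lemma 1 gives the first claim. For the last claim, take $L=\lceil(64dw)^{1/(d-1)}\rceil$, which rules out the large complete set.

For the construction, return to $L=\lceil t^{-1/(d-1)}\rceil$. Cut the lattice into $O(v/L^d)$ blocks of side at most $L$, omitting $O(v/L)$ edges. Starting from a whole block, split each box by its $d$ middle hyperplanes. Make these hyperplanes, together with the outer neighbors of the box within the block, into a complete set, and recurse in the smaller boxes.

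These complete sets form a tree decomposition of the block. The resulting graph is therefore decomposable and contains all lattice edges of the block. Its cliques have size $O(L^{d-1})$. Because $d\ge3$, each block has dimension at most
$$C\sum_{j\ge0}2^{jd}(L/2^j)^{2(d-1)}\le CL^{2(d-1)}.$$
Thus $b(H)+tk(H)\le Cv(L^{-1}+tL^{d-2})\le Cv\,t^{1/(d-1)}$. □
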